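# Depth-First Evaluation of SPARQL: A Tower Lower Bound for AND–OPT Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pérez, Arenas and Gutierrez gave SPARQL graph patterns a compositional and a depth-first semantics, and proved that the two agree on well-designed patterns. We study how far this theorem extends for patterns built with AND and OPT. We give a polynomial-time condition that ensures agreement, strictly extends weak well-designedness, and is necessary when the predicates are pairwise distinct IRIs. Without that restriction, agreement is undecidable. Our main result concerns rewriting. There are AND–OPT patterns with $k$ variables and size $O(k)$ whose compositional answers can be obtained by evaluating another AND–OPT pattern depth-first, but only if the size of that pattern is at least a tower of exponentials of height $k-O(1)$. The bound is unconditional, and the height is optimal up to an additive $\log^* k+O(1)$. With filters and fresh variables, polynomial size suffices. The lower bound rests on a trade-off between quantifier rank and length in first-order logic.

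## 1 Introduction

SPARQL is the standard query language for RDF. Its core is a language of graph patterns, in which the operator OPT marks the parts of a query that need not be matched.

Pérez, Arenas and Gutierrez [12] formalized two ways of evaluating patterns without UNION. The *compositional* semantics evaluates each subpattern independently and combines the results. The *depth-first* semantics, modelled on the engine ARQ, scans the pattern from left to right and passes the bindings found so far to the next subpattern. They asked how exactly the two are related, and proved that they agree on well-designed patterns [12, Theorem 5].

The first semantics became the basis of the standard, while passing bindings remains a basic evaluation technique. So it matters how far that theorem can be improved. One can look for a weaker condition under which the same pattern may be evaluated depth-first. More ambitiously, one can let an optimizer replace the pattern by any other whose depth-first evaluation gives the right answers. We determine the limits of both approaches.

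*Contributions.* An AND–OPT pattern is one that uses only these two operators.

- We define *leak-free* AND–OPT patterns, a class recognizable in polynomial time on which the two semantics agree. If the predicates are pairwise distinct IRIs, they agree on no other AND–OPT pattern.
- We prove that rewriting an AND–OPT pattern into another for depth-first evaluation, when possible at all, can require a tower of exponentials of linear height. We give a nearly matching upper bound.
- We locate the cause of this cost. The lower bound survives the use of filters if the number of variables is restricted. With both filters and fresh variables, every UNION-free pattern has a rewriting of polynomial size.
- We prove that a first-order sentence of length $O(h)$ can be equivalent to one of quantifier rank $h$, while every such equivalent has length a tower of height $h-O(1)$.

### 1.1 Related Work

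*Works on the two semantics.* Letelier et al. [10] developed top-down evaluation of well-designed patterns by means of pattern trees. Kaminski and Kostylev [8] extended it to weakly well-designed patterns, the largest class we know of for which agreement had been proved. Mengel and Skritek [11] classify tractable pattern trees under the depth-first semantics, and mention the possibility of further classes on which the semantics agree. Hernández et al. [6] study the related notion of substitution in EXISTS. We use their device of renaming variables apart and comparing the copies in filters.

The closest succinctness result is due to Kontchakov and Kostylev [9]. They show that replacing ternary by binary OPT has exponential cost, under complexity assumptions. We know of no earlier lower bound on translations between the two semantics of [12]. Simulating negation by conflicting flags goes back to the hardness proofs in [12, 14]. Its simulation by filters is used in [1], and for undecidability results in [16].

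*Works on formula size.* Describing very large sets by shallow trees is the method of Frick and Grohe [4] and Dawar et al. [2]. Pikhurko et al. [13] and Fagin et al. [3] give properties of small quantifier rank that have no short definition of any rank. Our properties do have definitions of linear length, which become long only when the rank is restricted. To show this we combine shallow trees with the standard translation of formulas into circuits [7] and Håstad's bound for parity [5].

*Organization of the paper.* Section 2 recalls the two semantics. Section 3 presents leak-free patterns. Section 4 studies rewriting, and Section 5 concludes. The proofs of the theorems are in Appendix A.

## 2 Syntax and Semantics of Graph Patterns

### 2.1 The compositional semantics

A *dataset* is a finite set of RDF triples. A *triple pattern* is a triple of IRIs and variables. *Patterns* are built from triple patterns by forming $(P_1\ \mathrm{AND}\ P_2)$, $(P_1\ \mathrm{OPT}\ P_2)$ and $(P\ \mathrm{FILTER}\ R)$. Here $R$ is a Boolean combination of conditions $\mathrm{bound}(x)$, $x=c$ and $x=y$, with $\mathrm{var}(R)\subseteq\mathrm{var}(P)$. An equality with an unbound variable is false. As in [12, Section 4], patterns contain no UNION. The size $|P|$ is the number of symbols, and "subpattern" always means an occurrence. Outside examples we omit the question mark of variables.

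A *mapping* is a partial function from variables to RDF terms, and $\mu_\emptyset$ is the empty mapping. Two mappings are *compatible* if their union is a mapping. The join $\Omega_1\bowtie\Omega_2$ consists of the unions of compatible pairs. The left outer join $\Omega_1$ ⟕ $\Omega_2$ also contains the members of $\Omega_1$ that are compatible with no member of $\Omega_2$.

For a triple pattern $t$, the set $[\![t]\!]_D$ consists of the mappings $\mu$ with domain $\mathrm{var}(t)$ and $\mu(t)\in D$. The set $[\![P]\!]_D$ of *answers* of $P$ is obtained by reading AND as join, OPT as left outer join and FILTER as selection. Patterns are *equivalent* if they have the same answers on every dataset. Our counterexamples have no blank nodes, so the restriction to lean datasets in [12] plays no role.

### 2.2 The depth-first semantics

Following [12], let $\mathit{Eval}_D(t,\Omega)=\Omega\bowtie[\![t]\!]_D$. Writing $\Omega_1$ for $\mathit{Eval}_D(P_1,\Omega)$, let

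- $\mathit{Eval}_D(P_1\ \mathrm{AND}\ P_2,\Omega)=\mathit{Eval}_D(P_2,\Omega_1)$,
- $\mathit{Eval}_D(P_1\ \mathrm{OPT}\ P_2,\Omega)=\Omega_1$ ⟕ $\mathit{Eval}_D(P_2,\Omega_1)$,
- $\mathit{Eval}_D(P_1\ \mathrm{FILTER}\ R,\Omega)=\{\mu\in\Omega_1\mid\mu\models R\}$.

Finally, $\mathit{Eval}_D(P)=\mathit{Eval}_D(P,\{\mu_\emptyset\})$.

**Definition 1.** A pattern $Q$ *implements* $P$ if $\mathit{Eval}_D(Q)=[\![P]\!]_D$ for every dataset $D$. A pattern is *coherent* if it implements itself.

## 3 When the Two Semantics Agree

An *optional part* is the right argument of an OPT. A *pruning* of $P$ is obtained by replacing, any number of times, a subpattern $(Q_1\ \mathrm{OPT}\ Q_2)$ by $Q_1$. "Left" and "right" refer to the pattern as written.

**Definition 2.** A *leak* in an AND–OPT pattern is a subpattern $N=(Q_1\ \mathrm{OPT}\ Q_2)$ such that:

- (L1) some variable occurs in $Q_2$ and to the left of $N$, but not in $Q_1$; and
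- (L2) if $N$ lies in an optional part, and $B$ is the smallest such part (possibly $N$ itself), then some variable occurs in $B$ outside $Q_2$, but not to the left of $B$.

A pattern is *leak-free* if none of its prunings has a leak.

Condition (L1) says that the compositional semantics can extend an answer of $Q_1$ in a way that conflicts with earlier bindings. Condition (L2) says that this conflict loses some information.

*Example 1.* The following pattern from [12] is not weakly well designed:

$$((?Y,\text{name},\text{george})\ \mathrm{OPT}\ (?X,\text{email},?Z))\ \mathrm{AND}\ (?X,\text{name},\text{paul}).$$

It is leak-free, and exchanging the two conjuncts creates a leak. In

$$(?X,\text{name},?N)\ \mathrm{OPT}\ ((?X,\text{type},\text{staff})\ \mathrm{OPT}\ (?N,\text{listedIn},?L))$$

the inner OPT satisfies (L1) but not (L2), and the pattern is again leak-free. Replacing "staff" by a new variable creates a leak.

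**Theorem 1.** *Let $P$ be an AND–OPT pattern.*

1. *If $P$ is leak-free, then it is coherent.*
2. *If the predicates of the triple patterns of $P$ are pairwise distinct IRIs, then the converse holds.*
3. *Whether $P$ is leak-free can be decided in polynomial time.*
4. *If $P$ is well designed or weakly well designed, then it is leak-free.*

Renaming predicates apart does not move any variable. So, among AND–OPT patterns with IRIs as predicates, leak-freeness is the weakest sufficient condition for coherence that looks only at the operators and the positions of the variables.

## 4 The Cost of Rewriting for Depth-First Evaluation

### 4.1 A tower lower bound

An incoherent pattern may still be implemented by another pattern. Within the AND–OPT fragment, this is not always possible.

*Example 2.* Let $g=(a,a,a)$ and

$$P=(g\ \mathrm{OPT}\ (?X,p,a))\ \mathrm{AND}\ (g\ \mathrm{OPT}\ (?X,q,a)).$$

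Suppose that an AND–OPT pattern $Q$ implements $P$. On the dataset $\{g\}$ the answer is $\mu_\emptyset$, so every triple pattern of $Q$ outside the optional parts equals $g$. Hence $\mathit{Eval}_D(Q)\neq\emptyset$ whenever $g\in D$. But $P$ has no answer on $\{g,(0,p,a),(1,q,a)\}$.

Our main theorem concerns patterns that can be rewritten. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$, and let $\log^* n$ be the least $i$ with $\mathrm{tow}(i)\ge n$.

**Theorem 2.** *For all sufficiently large $k$ and all $r$ with $k\le r\le\mathrm{tow}(k-6)$, there is an AND–OPT pattern $P$ with $k$ variables and size $O(r)$ such that:*

1. *$P$ is equivalent to a coherent AND–OPT pattern, which therefore implements it.*
2. *Every AND–OPT implementation of $P$ has size at least $\mathrm{tow}(k-7)$.*
3. *The same bound holds for implementations with FILTER that have at most $r$ variables.*

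For $r=k$ the pattern has size $O(k)$. The height of the tower is then optimal up to an additive $\log^*k+O(1)$:

**Theorem 3.** *If an AND–OPT pattern of size $n$ with $k$ variables has an AND–OPT implementation, then it has one of size at most $\mathrm{tow}(k+\log^*n+O(1))$.*

### 4.2 Variables and quantifier rank

Under the compositional semantics, a deeply nested subpattern can reuse a variable with a new meaning. An AND–OPT pattern with a few variables can therefore express first-order sentences of arbitrary *rank*, that is, nesting depth of quantifiers. Depth-first evaluation never releases a binding on its way down. We show that with $k$ variables it expresses only properties of rank $k$. Theorem 2 then follows from the construction behind the next result.

**Theorem 4.** *For all sufficiently large $h$ and all $r$ with $h+3\le r\le\mathrm{tow}(h-2)$, there is an equality-free first-order sentence $\varphi$ with five variables and length $O(r)$, over a fixed vocabulary of unary and binary relations, such that:*

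1. *$\varphi$ is equivalent to an equality-free sentence of rank at most $h+3$.*
2. *Every sentence of rank at most $r$, with or without equality, that is equivalent to $\varphi$ on finite structures has length at least $\mathrm{tow}(h-1)$.*

The sentence evaluates a circuit stored in the structure. It also says that gates are determined by their names, which are trees of height $h$. There are finitely many names, so a sentence of low rank can list all possible circuits. There are also so many names that a short sentence of low rank would yield impossibly small circuits for parity.

### 4.3 The effect of filters

Without filters, every variable of a pattern appears in some answer, so an implementation cannot introduce new ones. The condition $\neg\mathrm{bound}$ allows auxiliary variables that never reach the output, and the tower disappears.

**Theorem 5.** *For every UNION-free pattern, an implementation that uses FILTER and additional variables can be computed in polynomial time.*

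Thus some restriction on the number of variables is needed in Theorem 2(3).

### 4.4 Undecidability

The same constructions show that no decidable condition extends Theorem 1(2) to all AND–OPT patterns, and that the existence of a rewriting cannot be tested.

**Theorem 6.** *For AND–OPT patterns $P$, it is undecidable whether $P$ is coherent, and it is undecidable whether $P$ has an AND–OPT implementation.*

## 5 Conclusions

For AND–OPT patterns, the agreement theorem of [12] extends to the leak-free patterns, and no further when predicates are pairwise distinct IRIs. Rewriting within this fragment can cost a tower of exponentials, even for patterns equivalent to coherent ones. Filters and fresh variables together reduce the cost to a polynomial.

We leave two questions open. One is whether every pattern with an AND–OPT implementation is equivalent to a coherent AND–OPT pattern. The other is how Theorem 1 extends to filters.

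## References

1. R. Angles, C. Gutierrez. The expressive power of SPARQL. ISWC 2008.
2. A. Dawar, M. Grohe, S. Kreutzer, N. Schweikardt. Model theory makes formulas large. ICALP 2007.
3. R. Fagin, J. Lenchner, N. Vyas, R. Williams. On the number of quantifiers as a complexity measure. arXiv:2207.00104.
4. M. Frick, M. Grohe. The complexity of first-order and monadic second-order logic revisited. *Ann. Pure Appl. Logic* 130, 2004.
5. J. Håstad. Almost optimal lower bounds for small depth circuits. STOC 1986.
6. D. Hernández, C. Gutierrez, R. Angles. Correlation and substitution in SPARQL. arXiv:1606.01441.
7. N. Immerman. *Descriptive Complexity*. Springer, 1999.
8. M. Kaminski, E. V. Kostylev. Complexity and expressive power of weakly well-designed SPARQL. *Theory Comput. Syst.* 62(4), 2018.
9. R. Kontchakov, E. V. Kostylev. On expressibility of non-monotone operators in SPARQL. KR 2016.
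10. A. Letelier, J. Pérez, R. Pichler, S. Skritek. Static analysis and optimization of semantic web queries. *ACM Trans. Database Syst.* 38(4), 2013.
11. S. Mengel, S. Skritek. On tractable query evaluation for SPARQL. arXiv:1712.08939.
12. J. Pérez, M. Arenas, C. Gutierrez. Semantics and complexity of SPARQL. arXiv:cs/0605124, 2006.
13. O. Pikhurko, J. Spencer, O. Verbitsky. Succinct definitions in the first order theory of graphs. arXiv:math/0401307.
14. M. Schmidt, M. Meier, G. Lausen. Foundations of SPARQL query optimization. ICDT 2010.
15. B. A. Trakhtenbrot. The impossibility of an algorithm for the decision problem on finite classes. *Dokl. Akad. Nauk SSSR* 70, 1950.
16. X. Zhang, J. Van den Bussche, F. Picalausa. On the satisfiability problem for SPARQL patterns. *J. Artif. Intell. Res.* 56, 2016.

## A Proofs and Intermediate Results

### A.1 Some technical results

We omit $D$ when it is fixed. It is convenient to run depth-first evaluation on one mapping at a time:

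$$\begin{aligned}
E(t,\mu)&=\{\mu\}\bowtie[\![t]\!],\\
E(S_1\ \mathrm{AND}\ S_2,\mu)&=\textstyle\bigcup_{\nu\in E(S_1,\mu)}E(S_2,\nu),\\
E(S_1\ \mathrm{OPT}\ S_2,\mu)&=E(S_1\ \mathrm{AND}\ S_2,\mu)\cup\{\nu\in E(S_1,\mu)\mid E(S_2,\nu)=\emptyset\},\\
E(S\ \mathrm{FILTER}\ R,\mu)&=\{\nu\in E(S,\mu)\mid\nu\models R\}.
\end{aligned}$$

Call a set of mappings *separated* if its distinct members are incompatible. Every set $[\![S]\!]$ is separated [12, proof of Lemma 2].

**Lemma 1.** *$E(S,\mu)$ is a separated set of extensions of $\mu$. If $\Omega$ is separated, then $\mathit{Eval}(S,\Omega)=\bigcup_{\mu\in\Omega}E(S,\mu)$. In particular, $\mathit{Eval}(S)=E(S,\mu_\emptyset)$.*

*Proof.* Both claims follow by induction, since extensions of incompatible mappings are incompatible. In the OPT case of the second claim, $\Omega_1=\mathit{Eval}(S_1,\Omega)$ is separated. So for $\nu\in\Omega_1$, a member of $E(S_2,\nu)$ is compatible with $\nu$ and with no other member of $\Omega_1$. ∎

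**Lemma 2.** *If an AND–OPT pattern $Q$ implements $P$, then $\mathrm{var}(Q)\subseteq\mathrm{var}(P)$.*

*Proof.* Let $D$ consist of all triples over a nonempty finite set of IRIs that includes those of $Q$. No triple pattern ever fails on $D$. So $\mathit{Eval}_D(Q)$ contains a mapping with domain $\mathrm{var}(Q)$, and this mapping is an answer of $P$. ∎

**From patterns to formulas.** View $D$ as a ternary relation $\mathit{Tr}$, on any universe that contains the terms of $D$ and the constants and values under consideration. Fix a set $V$ of $k$ variables.

A *test* is a family $\psi=(\psi_X)_{X\subseteq V}$ of formulas, where $\psi_X$ has rank at most $k-|X|$ and its free variables lie in $X$. We also allow parameters outside $V$. A mapping $\mu$ with domain $X$ *passes* $\psi$ if it satisfies $\psi_X$. Boolean operations on tests act componentwise, and $|\psi|$ is the largest length of a component.

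**Lemma 3.** *There is a constant $c$ with the following property. For every pattern $S$ with variables in $V$ and every test $\psi$, there is a test $\langle S\rangle\psi$ of length at most $c^{|S|}|\psi|$ that $\mu$ passes if and only if some member of $E(S,\mu)$ passes $\psi$.*

*Proof.* A condition $R$ gives a quantifier-free test: in component $X$, replace each $\mathrm{bound}(x)$ by its truth value, and each equality with a variable outside $X$ by false. Define

$$\begin{aligned}
(\langle t\rangle\psi)_X&=\exists(\mathrm{var}(t)\setminus X)\,\big(\mathit{Tr}(t)\wedge\psi_{X\cup\mathrm{var}(t)}\big),\\
\langle S_1\ \mathrm{AND}\ S_2\rangle\psi&=\langle S_1\rangle\langle S_2\rangle\psi,\\
\langle S_1\ \mathrm{OPT}\ S_2\rangle\psi&=\langle S_1\rangle\big(\langle S_2\rangle\psi\vee(\psi\wedge\neg\langle S_2\rangle\mathit{true})\big),\\
\langle S\ \mathrm{FILTER}\ R\rangle\psi&=\langle S\rangle(R\wedge\psi).
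\end{aligned}$$

These clauses restate the definition of $E$. Only the first adds quantifiers, and its rank is at most $|\mathrm{var}(t)\setminus X|+k-|X\cup\mathrm{var}(t)|=k-|X|$. The length bound follows by induction. For OPT the length is at most $c^{|S_1|}(c^{|S_2|}|\psi|+|\psi|+c^{|S_2|}+O(1))$, which is at most $c^{|S_1|+|S_2|+1}|\psi|$ for large $c$. ∎

**From formulas to patterns.** Consider equality-free formulas over unary and binary relations. We allow structures to be empty. A *denial* is a formula

$$\delta=\neg\exists\bar y\,(\alpha_1\wedge\dots\wedge\alpha_p\wedge\delta_1\wedge\dots\wedge\delta_q),$$

where the $\alpha_i$ are atoms and the $\delta_j$ are denials. Any of the three lists may be empty. The conjunction is the *body* of $\delta$, and $Z(\delta)$ consists of $\bar y$ and the free variables of $\delta$.

The denial $\delta$ is *tidy* if all $\delta_j$ are tidy and no variable in the leading quantifier block of a $\delta_j$ belongs to $Z(\delta)$. A sentence in denial form is *strict* if no quantifier lies in the scope of another for the same variable. Strict sentences are tidy.

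Every equality-free sentence of rank $\ell$ can be written as a strict denial with at most $\ell$ variables. Use only $\neg,\wedge,\exists$, put a double negation in front of each atom, conjunction and quantifier, and name the variables by their nesting depth.

Regard relation symbols as IRIs, and take new IRIs $\text{is},\text{el},\text{flag}_0,\text{flag}_1,0,1$. Write $U(x)$ as $(x,\text{is},U)$ and $W(x,y)$ as $(x,W,y)$. A dataset $D$ then describes a structure $\mathfrak A_D$ with universe $\{a\mid(a,\text{is},\text{el})\in D\}$. For $s\in\{0,1\}$ let $F_s=\{a\mid(a,\text{is},\text{flag}_s)\in D\}$, and let

$$G=(0,\text{is},\text{flag}_0)\ \mathrm{AND}\ (1,\text{is},\text{flag}_1).$$

Call $D$ *good* if it contains both triples of $G$ and $F_0\cap F_1=\emptyset$. Up to isomorphism, every finite structure is $\mathfrak A_D$ for a good $D$.

Let $f$ be a new variable. For $\delta$ as above, let $C$ be the conjunction of $G$, the atoms $\alpha_i$, and the triple patterns $(z,\text{is},\text{el})$ for $z\in Z(\delta)$. Define

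$$T_s(\delta)=\big(\cdots(C\ \mathrm{OPT}\ T_{1-s}(\delta_1))\cdots\mathrm{OPT}\ T_{1-s}(\delta_q)\big)\ \mathrm{AND}\ (f,\text{is},\text{flag}_s).$$

**Lemma 4.** *Let $D$ be good.*

1. *If $\delta$ is tidy, the answers of $T_s(\delta)$ are the mappings $\nu\cup\{f\mapsto a\}$ such that $a\in F_s$ and $\nu:Z(\delta)\to\mathfrak A_D$ satisfies the body of $\delta$.*
2. *If $\delta$ occurs in a strict sentence, and $\mu$ maps exactly the variables quantified above $\delta$ into $\mathfrak A_D$, then $E(T_s(\delta),\mu)=\{\mu\}\bowtie[\![T_s(\delta)]\!]$.*

*Proof.* Both parts are by induction on $\delta$.

(1) The answers of $C$ are the assignments $\nu$ to $Z(\delta)$ that satisfy the atoms. By tidiness, $Z(\delta)\cap Z(\delta_j)$ is the set of free variables of $\delta_j$. Since $F_{1-s}\ne\emptyset$, the mapping $\nu$ is compatible with an answer of $T_{1-s}(\delta_j)$ exactly when $\delta_j$ is false under $\nu$. If all $\delta_j$ are true, $\nu$ passes every OPT unchanged, and the last conjunct binds $f$ to each element of $F_s$. Otherwise the first false $\delta_j$ binds $f$ in $F_{1-s}$, and the last conjunct removes every mapping obtained from $\nu$.

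(2) The set $E(C,\mu)$ consists of the extensions $\nu$ of $\mu$ to $\bar y$ that satisfy the atoms in $\mathfrak A_D$. The induction hypothesis applies to $\nu$ and each $\delta_j$. So $E(T_{1-s}(\delta_j),\nu)$ is nonempty exactly when $\delta_j$ is false under $\nu$, and its members bind $f$ in $F_{1-s}$. We conclude as in (1). ∎

Let $\varphi$ be a tidy sentence, and let $X$ be a finite set of variables that contains those of $\varphi$ but not $f$. Let $M$ be the conjunction of $(f,\text{is},\text{flag}_1)$ and all $(x,\text{is},\text{flag}_0)$ with $x\in X\cup\{f\}$. Reading $\neg\varphi$ as the denial with body $\varphi$, define

$$\Pi(\varphi,X)=(G\ \mathrm{OPT}\ M)\ \mathrm{OPT}\ T_0(\neg\varphi).$$

**Lemma 5.** *The set $[\![\Pi(\varphi,X)]\!]_D$ equals*

- *$[\![G\ \mathrm{OPT}\ M]\!]_D$ if $D$ is not good;*
- *$\{\{f\mapsto a\}\mid a\in F_0\}$ if $D$ is good and $\mathfrak A_D\models\varphi$;*
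- *$\{\mu_\emptyset\}$ if $D$ is good and $\mathfrak A_D\not\models\varphi$.*

*If $\varphi$ is strict, then $\Pi(\varphi,X)$ is coherent.*

*Proof.* If a triple of $G$ is missing, both semantics give $\emptyset$. If both triples are present and $F_0\cap F_1\neq\emptyset$, then $M$ has answers. They bind all variables of the pattern, so the last OPT changes nothing under either semantics. If $D$ is good, then $M$ has no answer and Lemma 4 applies. ∎

### A.2 Proof of Theorem 1

**Part 1.** Fix $D$ and put $J(S,\mu)=\{\mu\}\bowtie[\![S]\!]$. Like $E(S,\mu)$, this is a separated set of extensions of $\mu$. A *discrepancy* is a triple $(S,\mu,\lambda)$ with $\lambda$ in exactly one of these two sets. Triple patterns have no discrepancies.

*Claim.* Let $(S,\mu,\lambda)$ be a discrepancy, where $S$ has arguments $S_1$ and $S_2$. Then one of the following holds, with $\nu_1$ denoting some answer of $S_1$ compatible with $\mu$.

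- (i) There is a discrepancy $(S_1,\mu,\nu)$ with $\mathrm{dom}(\lambda)\subseteq\mathrm{dom}(\nu)\cup\mathrm{var}(S_2)$.
- (ii) $S$ is an AND, and $(S_2,\mu\cup\nu_1,\lambda)$ is a discrepancy.
- (iii) $S$ is an OPT, and there is a discrepancy $(S_2,\mu\cup\nu_1,\lambda')$ with $\lambda'\neq\mu\cup\nu_1$.
- (iv) $S$ is an OPT, $\lambda=\mu\cup\nu_1$, and some variable of $\mathrm{dom}(\mu)\cap\mathrm{var}(S_2)$ is not in $\mathrm{dom}(\nu_1)$.

To prove the claim, let $K\in\{E,J\}$ be such that $\lambda\in K(S,\mu)$. There is $\nu\in K(S_1,\mu)$ such that either $\lambda\in K(S_2,\nu)$, or $S$ is an OPT and $\lambda=\nu$. If (i) fails, then $\nu$ lies in both $E(S_1,\mu)$ and $J(S_1,\mu)$. We can then write $\nu=\mu\cup\nu_1$, and we have

$$E(S_2,\nu)\subseteq E(S,\mu),\qquad J(S_2,\nu)\subseteq J(S,\mu).$$

This gives (ii) if $S$ is an AND, and (iii) if $S$ is an OPT and $\lambda\ne\nu$.

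Suppose finally that $S$ is an OPT, that $\lambda=\nu$, and that (iii) fails. Then $E(S_2,\nu)$ and $J(S_2,\nu)$ contain the same proper extensions of $\nu$. There are none, since the separated set $K(S,\mu)$ contains $\nu$. Hence $\nu\in E(S,\mu)$, and so $\nu\notin J(S,\mu)$. It follows that $J(S_2,\nu)=\emptyset$ and $\nu_1\notin[\![S]\!]$. Thus some answer of $S_2$ is compatible with $\nu_1$ but not with $\mu\cup\nu_1$. This gives (iv) and proves the claim.

Now suppose that $P$ is not coherent. Start from a discrepancy $(P,\mu_\emptyset,\lambda)$ and descend by (i)–(iii) until (iv) holds at some subpattern $N$. By an immediate induction, the domain of an answer of a pattern is the set of variables of one of its prunings. At each step of type (ii), (iii) or (iv), replace $S_1$ by a pruning whose set of variables is $\mathrm{dom}(\nu_1)$. This gives a pruning $Q$ of $P$.

Throughout the descent, $\mathrm{dom}(\mu)$ is the set of variables that occur in $Q$ to the left of the current subpattern. So (iv) gives (L1) for $N=(Q_1\ \mathrm{OPT}\ Q_2)$.

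For (L2), the smallest optional part $B$ containing $N$ was entered by the last step of type (iii). That step gives a variable $z$ that is bound by $\lambda'$ and does not occur to the left of $B$. There are two cases.

- A later step of type (i) drops $z$ from the third component. Then $z$ occurs in the argument $S_2$ of that step, which is unpruned and lies in $B$ to the right of $N$.
- Otherwise $z$ is bound by the final $\mu\cup\nu_1$. Then it occurs in $Q$ to the left of $Q_2$, and this occurrence is inside $B$.

So $N$ is a leak in $Q$.

**Part 2.** Let $N=(Q_1\ \mathrm{OPT}\ Q_2)$ be a leak in a pruning $Q$, and let $x$ be as in (L1). As the predicates are distinct, we can prescribe the answers of each triple pattern independently. Give none to those outside $Q$, so that both semantics evaluate $P$ as they evaluate $Q$. Give each triple pattern of $Q$ the answer that maps its variables to $0$, except that $x$ is mapped to $1$ inside $Q_2$.

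Depth-first evaluation carries a single mapping with all values $0$. Every triple pattern outside $Q_2$ succeeds. Those in $Q_2$ that contain $x$ fail, because $x$ is already bound. So the result is one mapping, which sends every variable occurring outside $Q_2$ to $0$.

Under the compositional semantics, a subpattern disjoint from $N$ has one answer, mapping all its variables to $0$. The pattern $N$ has one answer, which maps $x$ to $1$ and its other variables to $0$. Let $A$ be the lowest ancestor of $N$ whose other argument contains $x$, and which is an AND or has $N$ in its right argument. It exists by (L1). Each ancestor below $A$ has one answer, which maps $x$ to $1$. So the answers of the two arguments of $A$ are incompatible.

If $A$ is an AND in no optional part, then $[\![Q]\!]=\emptyset$ and we are done. Otherwise let $B'$ be the right argument of $A$ if $A$ is an OPT, and the smallest optional part containing $A$ if $A$ is an AND. No answer of $B'$ is compatible with an answer of its left sibling. So $Q$ has the same answers as the pattern $Q'$ obtained by pruning $B'$.

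Since $B'$ contains $B$, condition (L2) gives a variable $z$ that occurs in $B'$ outside $Q_2$ and not to the left of $B'$. Give a second answer to each triple pattern of $Q$ that lies to the right of $B'$ and contains $z$. This answer maps $z$ to $1$ and the other variables to $0$.

The depth-first result does not change, because $z$ is already bound to $0$ when these triple patterns are reached. Neither $B'$ nor its left sibling is affected, so still $[\![Q]\!]=[\![Q']\!]$. By induction, the answers of each subpattern of $Q'$ are all mappings on its variables that send $z$ into $\{0,1\}$ and the other variables to $0$. So some answer of $Q$ does not map $z$ to $0$, and $P$ is not coherent.

**Part 3.** The occurrences required by (L1) and (L2) lie in at most three triple patterns. The leak survives if we prune every optional part that contains none of them. So it suffices to inspect $O(|P|^3)$ prunings.

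**Part 4.** Let $N=(P_1\ \mathrm{OPT}\ P_2)$ be a subpattern. Well-designedness forbids the variables in $\mathrm{var}(P_2)\setminus\mathrm{var}(P_1)$ to occur outside $N$. Weak well-designedness [8] allows them outside $N$ only in the right argument of an OPT whose left argument contains $N$. In either case, no subpattern of $P$ satisfies (L1).

So a variable that occurs in $P_2$ and to the left of $N$ also occurs in $P_1$. Its leftmost occurrence in $P_1$ lies in no optional part of $P_1$, since otherwise the corresponding OPT would satisfy (L1). This occurrence survives in every pruning that retains $N$. Hence (L1) holds in no pruning. ∎

### A.3 Proof of Theorem 4

**The sentence.** The vocabulary has unary relations $U_1,\dots,U_4,\mathit{One},\mathit{Out}$ and binary relations $H,W$. Define

$$\begin{aligned}
x\preceq_0y&:=\textstyle\bigwedge_{j=1}^4\neg(U_j(x)\wedge\neg U_j(y)),\\
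x\preceq_{i+1}y&:=\neg\exists x'\big(H(x,x')\wedge\neg\exists y'(H(y,y')\wedge x'\preceq_iy')\big),\\
\gamma_h&:=\neg\exists x,y,z\,\big(W(x,z)\wedge\neg W(y,z)\wedge x\preceq_hy\big),\\
\mathit{val}_0(x)&:=\mathit{One}(x),\\
\mathit{val}_{i+1}(x)&:=\neg\exists y\,(W(x,y)\wedge\mathit{val}_i(y)),\\
\sigma_d&:=\neg\exists x\,(\mathit{Out}(x)\wedge\mathit{val}_d(x)).
\end{aligned}$$

Successive levels of $\preceq$ exchange the roles of $(x,y)$ and $(x',y')$. Successive levels of $\mathit{val}$ use $x,y,z$ cyclically. Let $d=12r+8$ and $\varphi=\neg\neg(\gamma_h\wedge\sigma_d)$. This is a tidy denial with five variables and length $O(h+d)=O(r)$.

**An equivalent of low rank.** The *$0$-type* of an element is the set of unary relations that contain it. Its *$(i+1)$-type* consists of its $0$-type and the set of $i$-types of its $H$-successors. There are finitely many $i$-types, and each is defined by an equality-free formula of rank at most $i$.

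By induction, the truth of $a\preceq_ia'$ depends only on the two $i$-types, and it holds when they are equal. So $x\preceq_hy$ is equivalent to a Boolean combination of formulas of rank at most $h$. Hence $\gamma_h$ has an equality-free equivalent $\gamma'$ of rank at most $h+3$.

The *profile* of a structure consists of the set of $h$-types of its elements and the set of pairs of $h$-types of its $W$-edges. There are finitely many profiles, and each is defined by an equality-free sentence of rank at most $h+2$.

In a model of $\gamma_h$, elements of equal $h$-type have the same $W$-successors. So the profile and the $h$-type of $a$ determine the set of $h$-types of the $W$-successors of $a$. By induction on $i$, they determine $\mathit{val}_i(a)$. Thus, among models of $\gamma_h$, the profile determines the truth of $\sigma_d$. So $\varphi$ is equivalent to the conjunction of $\gamma'$ with a disjunction of profiles. This proves part 1.

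**The hard structures.** For the construction and Lemma 6 we assume only that $h$ is large and $1\le r\le\mathrm{tow}(h-2)$.

Let $A_0$ have four elements, and let $U_j$ contain just the $j$-th. Let $A_{i+1}$ have a new element for each subset of $A_i$ of size $\lfloor|A_i|/2\rfloor$, with $H$-edges to the members of that subset. The universe is $A_0\cup\dots\cup A_h$.

Inclusion between sets of equal size is equality, so by induction $\preceq_i$ is equality on $A_i$. Moreover, if $a\in A_h$ and $a\preceq_ha'$, then an $H$-path of length $h$ starts at $a'$. So $a'\in A_h$, and $a'=a$. Consequently, $\gamma_h$ holds for every choice of $W\subseteq A_h\times A_h$.

We have $|A_2|=20$, and $\binom{2p}{p}\ge2^{p+1}$ for $p\ge3$. Hence $|A_h|\ge2\,\mathrm{tow}(h)$. Put $b=\lfloor\frac12\log_2|A_h|\rfloor$. For large $h$,

$$2b\ge\mathrm{tow}(h-1),\qquad r\le\sqrt b,\qquad|A_h|\ge2^{2b},$$

and the universe has at most $|A_h|^2\le2^{4b+4}$ elements.

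Let $\Delta=3r+2$ and $m=b^{2\Delta}$, so that $d=4\Delta$. We build a layered circuit of NOR gates for the parity of $w\in\{0,1\}^m$. Layer $0$ has a node for each bit and for its negation. Suppose that layer $2j$ represents some bits and their negations. Split these bits into groups of $b$, and add the following nodes for each group.

- In layer $2j+1$, add a node for each $u\in\{0,1\}^b$, wired to the $b$ literals that are false under $u$. It is true exactly when the group equals $u$.
- In layer $2j+2$, add one node wired to the nodes of all $u$ of even parity, and one wired to those of all $u$ of odd parity. They compute the parity of the group and its negation.

Layer $d$ contains a node that is true exactly when $w$ has odd parity. Since $r\le\sqrt b$, we have $m\le2^{b-1}$ for large $h$. So there are at most $m(2^b+4)\le2^{2b}$ nodes, and we can identify them with distinct elements of $A_h$.

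Let $W$ lead from each gate to its inputs. Let $\mathit{Out}$ contain the output node, and let $\mathit{One}$ contain the true nodes of layer $0$. Call this structure $\mathfrak A_w$. On layer $i$, the formula $\mathit{val}_i$ gives the values of the nodes. So $\mathfrak A_w$ always satisfies $\gamma_h$, and it satisfies $\sigma_d$ exactly when $w$ has even parity.

**The lower bound.** We use the following form of Håstad's theorem [5]. There are constants $\varepsilon>0$ and $m_0$ such that, for $\Delta\ge2$ and $m>m_0^\Delta$, every depth-$\Delta$ circuit of unbounded fan-in AND and OR gates over literals that computes the parity of $m$ bits, or its negation, has at least $2^{\varepsilon m^{1/\Delta}}$ gates.

**Lemma 6.** *Let $\mathfrak B_w$, for $w\in\{0,1\}^m$, be structures with the same constants and the same universe, of size at most $2^{5b}$. Suppose that the truth value of each atomic fact is a constant or a literal in $w$. If a sentence of rank at most $r$ holds in $\mathfrak B_w$ exactly when $w$ has even parity, then its length $L$ is at least $\mathrm{tow}(h-1)$.*

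*Proof.* The sentence, and the scope of each of its quantifiers, is a Boolean combination of at most $L$ atoms and quantified subformulas. Write each such combination in disjunctive normal form, with at most $2^L$ terms. Make a copy of it for each assignment to the at most $r$ variables quantified above it. Replace each quantifier by an OR or AND gate, and push negations to the inputs, which at most doubles the number of gates.

The circuit has depth at most $2(r+1)+r=\Delta$. Its number of gates is at most $2L(2^L+2)2^{5br}\le2^{2L+1+5br}$. Since $m^{1/\Delta}=b^2$, Håstad's theorem gives

$$2L+1+5br\ge\varepsilon b^2.$$

As $r\le\sqrt b$, for large $h$ we obtain $L\ge2b\ge\mathrm{tow}(h-1)$. ∎

Part 2 of Theorem 4 follows by taking $\mathfrak B_w=\mathfrak A_w$. ∎

### A.4 Proof of Theorem 2

Let $h=k-4$, and let $\varphi$ be the sentence of Section A.3. Let $X$ be a set of $k-1=h+3$ variables that contains those of $\varphi$. Put $P=\Pi(\varphi,X)$. This pattern has $k$ variables. Each set $Z(\delta)$ has at most five elements, so $|P|=O(r)$.

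By Theorem 4(1), $\varphi$ is equivalent to a strict denial $\varphi'$ with variables in $X$. By Lemma 5, the pattern $\Pi(\varphi',X)$ is coherent and equivalent to $P$. This proves part 1.

For part 3, suppose that $Q$ implements $P$, has at most $r$ variables, and has size less than $\mathrm{tow}(h-3)=\mathrm{tow}(k-7)$. Apply Lemma 3 with $V=\mathrm{var}(Q)$ to the test $\psi$ whose component $\psi_\emptyset$ is false and whose other components are true. The sentence $\chi=(\langle Q\rangle\psi)_\emptyset$ has rank at most $r$. It says that $\mathit{Eval}_D(Q)$ contains a mapping other than $\mu_\emptyset$.

Let $D_w$ consist of the triples of $G$ and the triples that describe $\mathfrak A_w$, with new IRIs for its elements. This dataset is good. By Lemma 5, $\chi$ holds in $D_w$ exactly when $w$ has even parity.

The terms of all the $D_w$ and the constants of $Q$ form a universe of size at most $2^{4b+4}+|Q|+O(1)\le2^{5b}$. The presence of each triple in $D_w$ is a constant or a literal in $w$. By Lemma 6, $\chi$ has length at least $\mathrm{tow}(h-1)$. But by Lemma 3 its length is at most $c^{\mathrm{tow}(h-3)}$, which is smaller for large $h$. This contradiction proves part 3.

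By Lemma 2, an AND–OPT implementation has at most $k\le r$ variables. So part 2 follows from part 3. ∎

### A.5 Proof of Theorem 3

Let $Q$ be an AND–OPT implementation of $P$. By Lemma 2, its variables lie in $V=\mathrm{var}(P)$.

We first eliminate the IRIs of $Q$ that do not occur in $P$. Replace each triple pattern that contains one by $\bot$, and simplify with the rules

$$\bot\ \mathrm{AND}\ S=S\ \mathrm{AND}\ \bot=\bot\ \mathrm{OPT}\ S=\bot,\qquad S\ \mathrm{OPT}\ \bot=S.$$

The result $Q'$ is evaluated like $Q$ on the datasets that avoid these IRIs. It is not $\bot$, because $P$ has an answer on the set of all triples over its own IRIs and one fresh IRI. Every dataset can be made to avoid the eliminated IRIs by a permutation of IRIs that fixes those of $P$. Both $[\![P]\!]$ and $\mathit{Eval}(Q')$ commute with such permutations. So $Q'$ implements $P$.

Now take a smallest AND–OPT implementation that uses only the variables and IRIs of $P$. The *behaviour* of a subpattern $S$ is the function $(D,\mu)\mapsto E(S,\mu)$, for $\mathrm{dom}(\mu)\subseteq V$. Subpatterns with equal behaviour are interchangeable. By minimality, no subpattern has the behaviour of one of its proper subpatterns. So the depth of the parse tree is at most the number of behaviours.

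For $Y\subseteq V$, let $\psi^Y$ be the test whose component $Y$ is $\bigwedge_{y\in Y}y=y'$, with parameters $y'$, and whose other components are false. The $4^k$ formulas $(\langle S\rangle\psi^Y)_X$ determine the behaviour of $S$. They have rank at most $k$, at most $2k$ free variables, and constants from a fixed set of size at most $n$.

We count these formulas by the usual types (see [13]). There are $2^{n^{O(1)}}$ quantifier-free types of $3k$-tuples. The rank-$(j+1)$ type of a tuple is determined by the set of rank-$j$ types of its extensions by one element. So there are at most $\mathrm{tow}(k+\log^*n+O(1))$ rank-$k$ types of $2k$-tuples, and each of our formulas is determined by a set of them. Passing from types to formulas, then to behaviours, and then from depth to size adds a constant to the height of the tower. ∎

### A.6 Proof of Theorem 5

For depth-first evaluation we may ignore the requirement $\mathrm{var}(R)\subseteq\mathrm{var}(S)$ on filters. A missing variable $v$ can be supplied by replacing $S$ with $S\ \mathrm{OPT}\ ((v,v,v)\ \mathrm{FILTER}\ \neg\mathrm{bound}(v))$, whose optional part always fails. With fresh variables $u,u',u''$, define

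$$S\ \mathrm{NOT}\ S'=\big(S\ \mathrm{OPT}\ (S'\ \mathrm{AND}\ (u,u',u''))\big)\ \mathrm{FILTER}\ \neg\mathrm{bound}(u).$$

If $\mu$ binds none of them, then $E(S\ \mathrm{NOT}\ S',\mu)=\{\nu\in E(S,\mu)\mid E(S',\nu)=\emptyset\}$.

Let $t_1,\dots,t_n$ be the triple patterns of $P$ from left to right. A *derivation* $\rho$ of an answer $\nu_\rho$ of $P$ is a choice of answers of subpatterns that produces $\nu_\rho$ by the compositional rules. It *uses* the triple patterns that lie in none of the optional parts it leaves unmatched. Let $\nu_\rho^i$ be the restriction of $\nu_\rho$ to the variables of the used triple patterns among $t_1,\dots,t_i$.

*Claim.* If $\nu_\rho^{i-1}$ is compatible with $\nu_{\rho'}$, then $\rho$ and $\rho'$ use the same triple patterns among $t_1,\dots,t_i$.

Otherwise let $t_j$, with $j\le i$, be the first one used by only one derivation. Take the outermost $(S_1\ \mathrm{OPT}\ S_2)$ such that $t_j$ lies in $S_2$ and the other derivation leaves $S_2$ unmatched. In $S_1$ both derivations use the same triple patterns with the same values, so they choose the same answer of $S_1$. One derivation extends it by an answer of $S_2$, while the other requires that no answer of $S_2$ be compatible with it. This contradiction proves the claim.

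Next we build a pattern $\hat P$ that records derivations in new variables.

- In $t_j$, rename each variable $x$ to $x_j$, and conjoin a fresh triple pattern $(u_j,u_j',u_j'')$.
- Replace $S_1\ \mathit{op}\ S_2$, where $\mathit{op}$ is AND or OPT, by $\hat S_1\ \mathit{op}\ (\hat S_2\ \mathrm{FILTER}\ K)$. Here $K$ says that $x_j=x_l$ whenever both are bound, for all $t_j$ in $S_1$, all $t_l$ in $S_2$, and all variables $x$ common to them.
- In the condition of $S\ \mathrm{FILTER}\ R$, replace $\mathrm{bound}(x)$, $x=c$ and $x=y$ by $\bigvee_j\mathrm{bound}(x_j)$, $\bigvee_jx_j=c$ and $\bigvee_{j,l}x_j=y_l$. The disjunctions range over the copies that belong to $S$.

By induction, if $\mu$ binds none of the new variables of the triple patterns of $S$, then $E(\hat S,\mu)$ consists of the extensions of $\mu$ that record a derivation for $S$. This means that the new variables of $t_j$ are bound exactly when $t_j$ is used, that $x_j$ then has the value of $x$, and that $(u_j,u_j',u_j'')$ then matches an arbitrary triple of $D$.

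Let $R_i$ say that $u_i$ is bound and that, for all copies, $x=x_j$ whenever both are bound. Put

$$Q_i=t_i\ \mathrm{NOT}\ \big(t_i\ \mathrm{NOT}\ (\hat P\ \mathrm{FILTER}\ R_i)\big),\qquad Q=(\cdots(Q_1\ \mathrm{OPT}\ Q_2)\cdots\mathrm{OPT}\ Q_n).$$

If $\mathrm{dom}(\lambda)\subseteq\mathrm{var}(P)$, then $E(Q_i,\lambda)$ consists of those $\lambda'\in\{\lambda\}\bowtie[\![t_i]\!]$ that are compatible with $\nu_{\rho'}$ for some derivation $\rho'$ using $t_i$.

We show that after $Q_i$ the current mappings are exactly the $\nu^i_\rho$. This holds for $i=1$, because every derivation uses $t_1$. For $i>1$, let $\lambda=\nu_\rho^{i-1}$. If $\lambda'\in E(Q_i,\lambda)$ with witness $\rho'$, the claim shows that $\rho$ uses $t_i$ and that $\lambda'=\nu_{\rho'}^i$. Conversely, if $\rho$ uses $t_i$, then $\nu_\rho^i\in E(Q_i,\lambda)$. If it does not, then $E(Q_i,\lambda)$ is empty and $\lambda=\nu_\rho^i$ is kept.

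For $i=n$, this says that $Q$ implements $P$. The construction takes polynomial time. ∎

### A.7 Proof of Theorem 6

By Trakhtenbrot's theorem [15], it is undecidable whether an equality-free sentence $\theta$ over unary and binary relations has a finite model. We conjoin $\exists x\,\mathit{true}$ to exclude the empty structure, and write $\theta$ as a strict denial.

For coherence, let $X=\mathrm{var}(\theta)$ and consider

$$(G\ \mathrm{OPT}\ M)\ \mathrm{OPT}\ \big(T_0(\neg\theta)\ \mathrm{AND}\ (G\ \mathrm{OPT}\ (f,\text{is},\text{flag}_1))\big).$$

On datasets that are not good, the two semantics agree as in Lemma 5. On a good dataset, the answers of the two conjuncts bind $f$ in $F_0$ and in $F_1$ respectively. So the compositional result is $\{\mu_\emptyset\}$. By Lemma 4, the depth-first result is $\{\{f\mapsto a\}\mid a\in F_0\}$ if $\mathfrak A_D\models\theta$, and $\{\mu_\emptyset\}$ otherwise. So the pattern is coherent exactly when $\theta$ has no finite model.

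For implementations, make the vocabulary of $\theta$ disjoint from that of Section A.3, and let $\theta'$ be its relativization to a new unary relation. Let $X$ consist of $x,y,z$ and the variables of $\theta'$. Put $r=|X|+1$, $d=12r+8$ and

$$P=\Pi(\neg\neg(\theta'\wedge\sigma_d),X).$$

If $\theta$ has no finite model, then by Lemma 5 the well-designed pattern $G\ \mathrm{OPT}\ M$ implements $P$. Otherwise add a fixed finite model of $\theta'$, on new elements, to every $\mathfrak A_w$. An AND–OPT implementation of $P$ has at most $r$ variables by Lemma 2. The argument of Section A.4 then shows that its size is at least $\mathrm{tow}(h-3)$ for every sufficiently large $h$. So none exists. ∎
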